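# Non-stationary isotropic kernels on $\ell_p^3$: the Schoenberg characterization collapses for $p>2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $2<p\le\infty$ and $d\ge3$. We show that a positive definite kernel on $\ell_p^d$ that is a continuous function of $\|x\|$, $\|y\|$ and $\|x-y\|$ depends only on $\|x\|$ and $\|y\|$. Thus only the zeroth term of the Euclidean series of Benning and Schölpple has a counterpart in these spaces. The result holds on arbitrarily thin spherical shells, and it removes stationarity from the solution of Schoenberg's problem of 1938.

For $2<p<\infty$ we also construct a non-constant continuous positive definite function of the distance on the unit sphere of $\ell_p^3$. Joint continuity therefore cannot be dropped in dimension three. From dimension four on, no such function exists.

**Keywords:** positive definite, kernels, isotropy, non-stationary, Schoenberg's problem, $\ell_p$ norms

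**2020 MSC:** 42A82, 42B20, 43A35, 46B04, 60G15

## 1 Introduction

Throughout, a *kernel* on a set $\mathbb X$ is a function $K\colon\mathbb X\times\mathbb X\to\mathbb C$ for which all matrices $[K(x_i,x_j)]$ are positive semidefinite. Benning and Schölpple [1, Theorem 2.2] determined the continuous $O(d)$-invariant kernels on Euclidean $\mathbb R^d$, $d\ge2$, without assuming stationarity. They are the series

$$
K(x,y)=\sum_{n=0}^\infty\alpha_n(\|x\|,\|y\|)\,\hat C_n\Bigl(\frac{\langle x,y\rangle}{\|x\|\|y\|}\Bigr),\tag{1}
$$

where the $\hat C_n$ are normalized Gegenbauer polynomials. The $\alpha_n$ are continuous kernels, subject to a convergence condition and a condition at the origin.

The same theorem shows that invariance means that $K(x,y)$ is determined by the side lengths of the triangle $0,x,y$. Unlike the group $O(d)$, this description is available for every norm.

**Definition 1.1 (Isotropic and radial kernels).** A kernel on a subset of a normed space is

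- *isotropic*, if $K(x,y)=\kappa(\|x\|,\|y\|,\|x-y\|)$ for some function $\kappa$,
- *stationary isotropic*, if $K(x,y)=f(\|x-y\|)$ for some function $f$,
- *radial*, if $K(x,y)=\alpha(\|x\|,\|y\|)$ for some function $\alpha$.

An isotropic kernel is called *continuous* if $\kappa$ can be chosen continuous.

Radial kernels exist for every norm and correspond to the term $n=0$ of (1). We ask whether anything of the other terms survives when the Euclidean norm is replaced by the $\ell_p$ norm.

The stationary question is classical. Schoenberg [13] showed that $e^{-\|x-y\|^p}$ is a kernel on $\ell_p^d$ for $p\le2$, and he asked which $e^{-\|x-y\|^\beta}$ are kernels for $p>2$. For $d\ge3$ the answer is none, by Misiewicz [12] for $p=\infty$ and Koldobsky [8] for $p<\infty$. In fact every continuous stationary isotropic kernel on these spaces is constant. This is due to Bretagnolle, Dacunha-Castelle and Krivine [2] for $d=\infty$, to Misiewicz for $p=\infty$, and to Zastavnyi [15] and Lisitsky in general (see [9] for the history).

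Koldobsky [9] later proved that a finite dimensional space with a non-constant kernel of this kind embeds in $L_0$. This criterion says nothing in dimension three, where every normed space embeds in $L_0$ [7].

The finite dimensional results above rest on Bochner's theorem, and we know of no earlier one without stationarity. Table 1 places our results among them.

**Table 1.** Continuous isotropic kernels. The last three rows are new.

| Domain | Form | Kernels | Reference |
|---|---|---|---|
| $\ell_2^d$, $d\ge2$ | $\kappa(\lVert x\rVert,\lVert y\rVert,\lVert x-y\rVert)$ | the series (1) | [1] |
| $\ell_p^d$, $2<p\le\infty$, $d\ge3$ | $f(\lVert x-y\rVert)$ | constants only | [12, 15] |
| $\ell_p^d$, $2<p\le\infty$, $d\ge3$ | $\kappa(\lVert x\rVert,\lVert y\rVert,\lVert x-y\rVert)$ | radial only | Theorem 2.1 |
| sphere of $\ell_p^3$, $2<p<\infty$ | $f(\lVert x-y\rVert)$ | non-constant ones exist | Theorem 3.1 |
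| sphere of $\ell_p^d$, $2<p<\infty$, $d\ge4$ | $f(\lVert x-y\rVert)$ | constants only | Theorem 3.1 |

**Outline.** Section 2 states the main theorem and explains its proof. Section 3 treats single spheres and gives the example showing that joint continuity is needed. Section 4 draws a consequence for Gaussian random functions. The main proofs are in Appendix A.

## 2 Characterization of isotropic kernels on $\ell_p^d$ for $p>2$

**Theorem 2.1 (Collapse of the characterization).** *Let $2<p\le\infty$, let $d\in\{3,4,\dots,\infty\}$, and let $I\subseteq(0,\infty)$ be an open interval. Every continuous isotropic kernel on the shell $\{x\in\ell_p^d:\|x\|\in I\}$ is radial. In particular, so is every continuous isotropic kernel on $\ell_p^d$.*

We assume no smoothness and no modulus of continuity. A stationary isotropic kernel on $\ell_p^d$ that is radial is constant, so the theorem contains the second row of Table 1. The restrictions on $p$ and $d$ are both necessary.

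**Corollary 2.2.** *For $1\le p\le\infty$ and $d\ge2$, the space $\ell_p^d$ carries a continuous isotropic kernel that is not radial if and only if $p\le2$ or $d=2$.*

*Proof.* For $p\le2$ take $e^{-\|x-y\|^p}$. For $d=2$ take $e^{-\|x-y\|}$, which is a kernel on every normed plane [6]. Theorem 2.1 covers the other cases. ∎

The norms of $\ell_p^3$ converge to the Euclidean norm as $p\downarrow2$. Hence an arbitrarily small change of the norm can remove all terms $n\ge1$ from (1).

Our starting point comes from the stationary theory, in particular from the second derivative arguments of Zastavnyi [15] and of Koldobsky and Lonke [10]: a step of size $\varepsilon$ off a coordinate plane changes distances only by $O(\varepsilon^p)$. We average a feature map of $K$ over a piece of the plane at height $c$. For $p<\infty$ we prove that this average moves by $o(c^{p/2})$ as $c\to0$, which forces $\kappa$ to be independent of its last argument.

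The difficulty lies in pairs $x,y$ on a common ray. There the distribution of $(\|x\|,\|y\|,\|x-y\|)$ is singular, and continuity of $\kappa$ does not control the resulting term. We construct a second non-negative quantity whose singularity is exactly the opposite one. The sum of the two is bounded by a singular integral estimate, and so each of them is bounded.

## 3 Kernels on a single sphere

The series (1) is derived from a theorem of Guella and Menegatto [5], which requires continuity only in the angular variable. One might therefore hope to prove Theorem 2.1 one sphere at a time. In dimension three this is impossible.

**Theorem 3.1 (Spheres of $\ell_p^d$).** *Let $2<p<\infty$.*

1. *Let $0<\beta<\min\{1,p-2\}$. For all sufficiently large $\lambda$, the function $\exp(-\lambda\|x-y\|^\beta)$ is a kernel on the unit sphere of $\ell_p^3$.*
2. *Let $d\ge4$. If $f\colon[0,2]\to\mathbb C$ is continuous and $f(\|x-y\|)$ is a kernel on the unit sphere of $\ell_p^d$, then $f$ is constant.*

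By Theorem 2.1, the kernels in part 1 have no continuous isotropic extension to any shell around the sphere. In Euclidean space such an extension always exists.

**Example 3.2 (Joint continuity is needed).** With $p,\beta,\lambda$ as in part 1, define on $\ell_p^3$

$$
K(x,y)=\begin{cases}\exp\bigl(-\lambda\|x-y\|^\beta/\|x\|^\beta\bigr)&\|x\|=\|y\|>0,\\0&\text{otherwise.}\end{cases}
$$

This is a direct sum of kernels on spheres, hence a kernel. It is isotropic and not radial, and $\kappa(r,s,\cdot)$ is continuous for all $r,s$. By part 2, no kernel on $\ell_p^4$ has these three properties.

We do not treat the sphere of $\ell_\infty^3$, and we do not classify the kernels for $p<2$ or $d=2$.

## 4 Application: Isotropic Gaussian random functions

The series (1) yields a series representation of isotropic Gaussian random functions [1, Theorem 5.1]. For $p>2$ this representation reduces to its first term.

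**Corollary 4.1.** *Let $2<p\le\infty$ and $d\ge3$, and let $\mathbf f$ be a centered Gaussian random function on $\ell_p^d$ with continuous isotropic covariance. Then there is a Gaussian random function $\mathbf g$ on $[0,\infty)$ such that, for each $x$, almost surely $\mathbf f(x)=\mathbf g(\|x\|)$.*

*Proof.* Set $\mathbf g(r)=\mathbf f(re_1)$. The covariance is radial, so $\mathbf f(x)-\mathbf g(\|x\|)$ has variance zero. ∎

## Appendix A Proofs

### A.1 Recapitulation of foundations

**Theorem A.1 (Calderón and Zygmund [3]).** *Let $\Omega(y,\varphi)$ be measurable on $\mathbb R^2\times[0,2\pi)$, with $\int\Omega(y,\varphi)\,d\varphi=0$ and $\int|\Omega(y,\varphi)|^2d\varphi\le1$ for all $y$. Then the operators*

$$
f\mapsto\int_{\varepsilon<|h|<b}\Omega(y,\arg h)\,f(y+h)\,\frac{dh}{|h|^2}
$$

*are bounded on $L^2(\mathbb R^2)$ by an absolute constant. Here $|h|$ is the Euclidean norm.*

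**Theorem A.2 (Landau, see [14, Chapter II]).** *Let $\mu$ be a positive measure on $(0,1]$ such that $\int z^\sigma d\mu(z)$ has a finite abscissa of convergence $\sigma_0$. Then this function of $\sigma$ has no holomorphic extension to a neighborhood of $\sigma_0$.*

We also use Schoenberg's theorem [13] that $e^{-\lambda\psi}$ is a kernel if $\lambda\ge0$ and $\psi$ is conditionally negative definite.

### A.2 Proofs for the main part

#### A.2.1 Section 2: Collapse of the characterization

It suffices to show that for every $r\in I$

$$
\operatorname{Re}\kappa(r,r,b)=\kappa(r,r,0)\quad\text{for all small }b.\tag{2}
$$

Indeed, a feature map of $K$ is then locally constant on each sphere. Spheres are connected, so $K$ is radial. Since $\operatorname{Re}K$ is a kernel, we may assume that $K$ is real and that $d=3$. Write $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$ with a continuous map $\Phi$ into a separable real Hilbert space.

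From now on, points of $\ell_p^3$ are written $(c,x)$ with $c\in\mathbb R$ and $x\in\ell_p^2$.

*Proof of Theorem 2.1 for $p=\infty$.* Let $\|x_0\|=r$, and let $\chi$ be a real test function supported near $x_0$. For $|c|<r/2$ put $\Psi(c)=\int\Phi(c,x)\chi(x)\,dx$. Then $\|\Psi(c+\varepsilon)-\Psi(c)\|^2$ equals

$$
2\iint\bigl[\kappa(\|x\|,\|y\|,\|x-y\|)-\kappa(\|x\|,\|y\|,\max\{|\varepsilon|,\|x-y\|\})\bigr]\chi(x)\chi(y)\,dx\,dy .
$$

The bracket is uniformly $o(1)$ and vanishes outside a set of measure $O(\varepsilon^2)$. Hence $\Psi'=0$. Letting $\chi$ concentrate at $x_0$ gives $\Phi(c,x_0)=\Phi(0,x_0)$, which is (2). ∎

Now let $2<p<\infty$. On the open quadrant $(0,\infty)^2$ the norm is smooth, and its Hessian $H$ has rank one. We use polar coordinates $x=r\,v(\theta)$ there, with $\|v\|=1$ and with $\theta$ normalized by $H_v(v',v')=1$. Put

$$
N(x)=\|x\|^p/p,\qquad R=r^p/p,\qquad S=s^p/p,\qquad dm=dR\,d\theta .
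$$

A *product test function* is a real, smooth, compactly supported function $\chi(x)=\chi_1(r)\chi_2(\theta)$. For small $C\ge0$ define

$$
\Psi_\chi(C)=\int\Phi\bigl((pC)^{1/p},x\bigr)\chi(x)\,dm(x).
$$

The main work is the following estimate, which is proved in Section A.3.

**Proposition A.3.** *Every $x_0\in(0,\infty)^2$ with $\|x_0\|\in I$ has a neighborhood $U$ such that, for all product test functions $\chi$ supported in $U$,*

$$
\|\Psi_\chi(C)-\Psi_\chi(0)\|^2=o(C)\qquad(C\downarrow0).
$$

*Proof of Theorem 2.1 for $p<\infty$.* Let $x_0\ne y_0$ be points of the open quadrant with norm $r\in I$. Both coordinates of $x_0-y_0$ are non-zero, and $x_0-y_0$ is parallel to neither point. Therefore

$$
\pi(x,y)=(N(x),N(y),N(x-y))
$$

is a smooth submersion near $(x_0,y_0)$. Write $\kappa=k(R,S,B)$ with $B=b^p/p$.

Let $\chi,\tilde\chi$ be product test functions supported near $x_0$ and $y_0$. The image of $\chi(x)\tilde\chi(y)\,dm\,dm$ under $\pi$ has a smooth density $\rho$ with compact support. The inner product of $\Psi_\chi(C)-\Psi_\chi(0)$ and $\Psi_{\tilde\chi}(C)-\Psi_{\tilde\chi}(0)$ is

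$$
\int\bigl[k(R+C,S+C,B)-k(R+C,S,B+C)-k(R,S+C,B+C)+k(R,S,B)\bigr]\rho .
$$

Moving the shifts to $\rho$ shows that this is $-2C\langle\partial_Bk,\rho\rangle+O(C^2)$, where $\partial_Bk$ is a distribution. By Proposition A.3 and the Cauchy–Schwarz inequality it is also $o(C)$. So $\langle\partial_Bk,\rho\rangle=0$.

The functions $\chi\otimes\tilde\chi$ span a dense space of test functions near $(x_0,y_0)$. Hence $\partial_Bk=0$ near $\pi(x_0,y_0)$. Since $\|x_0-y_0\|$ can be any number in $(0,r]$, the continuous function $\kappa(r,r,\cdot)$ is constant on $[0,r]$. This proves (2). ∎

#### A.2.2 Section 3: Kernels on a single sphere

*Proof of Theorem 3.1, part 2.* Map the open unit ball of $\ell_p^3$ to the unit sphere of $\ell_p^d$ by $x\mapsto(x,(1-\|x\|^p)^{1/p},0,\dots)$. The distance between two image points is a continuous function of $\|x\|,\|y\|,\|x-y\|$, and it equals $\|x-y\|$ if $\|x\|=\|y\|$. The pulled back kernel is radial by Theorem 2.1. Thus $f$ is constant on $[0,2r]$ for every $r<1$. ∎

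*Proof of Theorem 3.1, part 1.* We freeze coefficients, as in the standard proof of Gårding's inequality. Put $f(b)=e^{-b^\beta}$ and $\alpha_0=\min\{1,p-2\}$. Choose $t$ and $\alpha$ with $\beta<2t-2<\alpha<\alpha_0$. The norm is $C^{2,\alpha_0}$ away from the origin. By scaling, it suffices to show that $f(\|x-y\|)$ is a kernel on all spheres of sufficiently large radius $\varrho$.

*Step 1: Planes.* On every plane $T\subset\mathbb R^3$, the Fourier transform of $e^{-\|\cdot\|}$ is non-negative [6]. It is also bounded below on a small ball around $0$, uniformly in $T$. Moreover $f(b)=\int e^{-\lambda b}\,d\mu_\beta(\lambda)$, where the stable law $\mu_\beta$ has a density of order $\lambda^{-1-\beta}$ at infinity [4]. Keeping only $\lambda\gtrsim1+|\xi|$ shows that the Fourier transform of $f(\|\cdot\|)$ on $T$ is at least $c\,(1+|\xi|)^{-2-\beta}$, with $c>0$ independent of $T$.

*Step 2: Localization.* Let $\mu$ be a finitely supported real measure on the sphere of radius $\varrho$. Choose $\zeta\in C_c^\infty(\mathbb R^3)$ such that the functions $\zeta_k(x)=\zeta(x/L-k)$, $k\in\mathbb Z^3$, satisfy $\sum\zeta_k^2=1$. Here $L\ge1$ is fixed before $\varrho$.

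Near the support of $\zeta_k$ the sphere is a graph over a tangent plane $T_k$. As $\varrho\to\infty$, the gradient of the graph function tends to zero in $C^{1,\alpha_0}$, uniformly in $k$. Let $P_k$ be the orthogonal projection onto $T_k$, and let $\nu_k$ be the image of $\zeta_k\mu$ under $P_k$. Put

$$
\mathcal N=\sum_k\int|\hat\nu_k(\xi)|^2(1+|\xi|)^{-2-\beta}d\xi .
$$

Then

$$
\iint f(\|x-y\|)\,d\mu\,d\mu=\sum_k\iint f(\|P_kx-P_ky\|)\,d\nu_k\,d\nu_k+\sum_k\iint e_k\,d\nu_k\,d\nu_k+\sum_{k,l}\iint e_{kl}\,d\nu_k\,d\nu_l ,
$$

where points of the sphere are identified with their projections and

$$
\begin{aligned}
e_k&=f(\|x-y\|)-f(\|P_kx-P_ky\|),\\
e_{kl}&=\tfrac12\zeta_k(x)\zeta_l(y)f(\|x-y\|)\sum_j(\zeta_j(x)-\zeta_j(y))^2 .
\end{aligned}
$$

By Step 1 the first sum is at least $c'\mathcal N$, with $c'>0$ independent of $L$ and $\varrho$.

*Step 3: Size of the errors.* The errors vanish on the diagonal. Near a pair at distance $b>0$, rescale the charts by $\min\{b,1\}$. Call an error *$\eta$-small* if its rescaled $C^{2,\alpha}$ norm is always at most $\eta\min\{b^\beta,b^{-3}\}$.

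The $e_{kl}$ are $O(1/L)$-small, because the sum over $j$ has rescaled norm $O(b/L)$ and $f$ decays rapidly with its derivatives. For $e_k$, note that the functions $(f(h\,\cdot)-1)/h^\beta$, $0<h\le1$, are bounded in $C^\infty(0,\infty)$. After rescaling and division by $\min\{b,1\}^\beta$, the error $e_k$ is therefore bounded in $C^{2,\alpha_0}$, and it tends to zero uniformly as $\varrho\to\infty$. By interpolation, $e_k$ is $o(1)$-small for fixed $L$.

*Step 4: Small errors contribute little.* Split an $\eta$-small error by a Whitney partition of unity. Each piece is supported in a product $Q\times Q'$ of squares of dyadic side $h\asymp\min\{b,1\}$. Let $n_k(Q)$ be the $H^{-t}$ norm of $\nu_k$ after a smooth cutoff around $Q$ and rescaling by $h$.

Compactly supported $C^{2,\alpha}$ functions lie in $H^{2t}(\mathbb R^4)\subset H^t(\mathbb R^2)\otimes H^t(\mathbb R^2)$. So a piece contributes $O\bigl(\eta\min\{b^\beta,b^{-3}\}\,n_k(Q)\,n_l(Q')\bigr)$. By localization of Sobolev norms,

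$$
\sum_{Q\text{ of side }h}n_k(Q)^2\lesssim h^2\int|\hat\nu_k(\xi)|^2(1+h|\xi|)^{-2t}d\xi .
$$

Since $2t>2+\beta$, the sum of $h^{2+\beta}(1+h|\xi|)^{-2t}$ over dyadic $h\le1$ is $O((1+|\xi|)^{-2-\beta})$.

Each square occurs in boundedly many pieces with $b\le1$. For $b\ge1$, only $O(b^2)$ unit squares lie within distance $b$ of a given one. The Schur test now bounds the total contribution by $O(\eta\mathcal N)$, uniformly in $L$ and $\varrho$. Choosing first $L$ and then $\varrho$ large gives $\iint f(\|x-y\|)\,d\mu\,d\mu\ge0$. ∎

### A.3 Technical lemmas and proof of Proposition A.3

We make the following choices, in this order.

- $\Sigma=\{s\,v(\theta):s\in J,\ \theta\in J'\}$ is a compact polar rectangle with $J\subset I$ and with $x_0$ in its interior.
- $b_0>0$ is small.
- $U$ is a small polar rectangle around $x_0$, of diameter less than $b_0$, with closure in the interior of $\Sigma$.
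- $C_1\in(0,1)$ is small.

Fix $\chi$ supported in $U$ and write $\Psi=\Psi_\chi$. Implied constants may depend on these choices and on $\kappa$.

We describe a triple $(r,s,b)$ either by $(R,S,b)$ or by $(s,b,\tau)$, where $\tau=(r-s)/b$. A function of $(s,b,\tau)$ is called *smooth* if it is $C^\infty$ on $J\times[0,b_0]\times[-1,1]$ up to the boundary. Holomorphic dependence of smooth functions on a parameter refers to the $C^\infty$ topology.

#### A.3.1 Pairs of points in the plane

Write $x=y+bu$, where $y\in\Sigma$, $0\le b\le b_0$, and $u=u(\varphi)$ is the unit vector of $\ell_p^2$ with Euclidean polar angle $\varphi$. The map $u(\varphi)$ is $C^2$, and it is $C^\infty$ off the axes. Put $r=\|x\|$, $s=\|y\|$, $\hat y=y/s$ and $\delta=\theta(x)-\theta(y)$.

Call a function of $(y,b,u)$ *regular* if it is the restriction of a $C^\infty$ function on $\mathbb R^2\times\mathbb R\times\mathbb R^2$. Examples are $\delta/b$ and

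$$
\tau=\int_0^1\nabla\|\cdot\|(y+\lambda bu)\cdot u\,d\lambda .
$$

We have $\chi(x)\chi(y)\,dm\,dm=f_\chi\,dy\,b\,db\,d\varphi$ with a regular $f_\chi$.

**Lemma A.4.** *If $b_0$ is small, the following hold.*

1. *$\tau=\cos\psi(y,b,\varphi)$, where $\psi$ is $C^2$ and $\varphi\mapsto\psi$ is an orientation preserving diffeomorphism of the circle. It takes the values $0,\pi$ at $u=\hat y,-\hat y$, and it is $C^\infty$ near these points.*
2. *$\delta^2/b^2=(1-\tau^2)g_2$ with $g_2$ regular and positive.*
3. *Let $f$ be regular and vanish for $y\notin\overline U$. The image of $f\,dy\,db\,d\varphi$ in the variables $(s,b,\tau)$ has density $(1-\tau^2)^{-1/2}Q$ with $Q$ smooth. The map $f\mapsto Q$ is linear and continuous.*

*Proof.* At $b=0$, $\tau$ is the supporting functional at $y$ evaluated at $u$. Its only critical points on the circle are $\pm\hat y$, and they are non-degenerate. For small $b$ we still have $|\tau|\le1$ and $\tau(\pm\hat y)=\pm1$. So these points remain critical and non-degenerate, and no others appear. This gives part 1.

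The function $\delta/b$ vanishes on the circle exactly at $\pm\hat y$, and it does so to first order. This gives part 2.

For part 3 use a partition of unity. Near $u=\pm\hat y$, take $\psi$ as a coordinate and integrate over $\theta(y)$. This yields a density $g(s,b,\psi)$ of class $C^\infty$. The density in $\tau$ is $(g(s,b,\psi)+g(s,b,-\psi))/|\sin\psi|$, and an even periodic $C^\infty$ function of $\psi$ is a $C^\infty$ function of $\cos\psi$.

Away from $\pm\hat y$, the derivative of $\tau$ with respect to $\theta(y)$ at $b=0$ is $H_v(v',u)\ne0$. So for fixed $u$ and small $b$ we can replace $\theta(y)$ by $\tau$, and then integrate over $\varphi$. ∎

In particular, the image of $\chi(x)\chi(y)\,dm\,dm$ has the following density with respect to $dR\,dS\,db$:

$$
\rho_*=(1-\tau^2)_+^{-1/2}Q_*(s,b,\tau),\qquad Q_*\text{ smooth}.\tag{3}
$$

We need its leading term at the boundary. Put

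$$
\Delta=b-|r-s|,\qquad D_1=|s^{1-p}-r^{1-p}|,\qquad D_2=|s^{-1}-r^{-1}|,\qquad Z=\chi_1(r)\chi_1(s)\int\chi_2^2 .
$$

The normalization of $\theta$ gives $\nabla\|\cdot\|(v)\cdot v''=-1$. For fixed $r\ne s$, Taylor's formula then yields

$$
\Delta=\frac{\delta^2}{2D_2}+O(|\delta|^3),\qquad\text{hence}\qquad\rho_*=\bigl(Z+o(1)\bigr)\sqrt{2D_2/\Delta}\quad(\Delta\downarrow0).\tag{4}
$$

#### A.3.2 A bounded functional

Let $\mathcal E$ be the Banach space of continuous functions $E$ on $J\times[0,b_0]\times(-1,1)$ that are $C^1$ in $(b,\tau)$ and satisfy

$$
\|E\|=\sup\,(1-\tau^2)^{5/8}\bigl(|E|+|\partial_bE|+(1-\tau^2)|\partial_\tau E|\bigr)<\infty .
$$

Let $\mathcal E_0$ be the closed subspace on which $\int E(s,0,\tau)\,d\tau=0$ for all $s$. Put $\kappa^\circ=\kappa(r,s,b)-\kappa(s,s,0)$ and

$$
\Lambda_\varepsilon(E)=\int_J\int_\varepsilon^{b_0}\int_{-1}^1\kappa^\circ E\,d\tau\,\frac{db}b\,ds .
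$$

**Lemma A.5.** *We have $|\Lambda_\varepsilon(E)|\lesssim\|E\|$ for $E\in\mathcal E_0$, uniformly in $\varepsilon$.*

*Proof.* At a cost of $O(\|E\|)$ we replace $E$ by $E(s,0,\tau)$. We may then replace $\kappa^\circ$ by $\kappa$, because the mean in $\tau$ is zero. Define

$$
\Omega(y,b,\varphi)=\tfrac12E(s,0,\cos\psi)\,|\sin\psi|\,\partial_\varphi\psi .
$$

Then $\int\Omega\,d\varphi=0$. For every $y\in\Sigma$ of norm $s$,

$$
\int_{-1}^1\kappa(s+b\tau,s,b)E(s,0,\tau)\,d\tau=\int_0^{2\pi}K(y+bu,y)\,\Omega(y,b,\varphi)\,d\varphi .
$$

By Lemma A.4, $|\sin\psi|$ is comparable to the distance from $u$ to $\{\pm\hat y\}$, and $|\partial_b\psi|\lesssim|\sin\psi|$. Hence $|\Omega|+|\partial_b\Omega|\lesssim\|E\|\,|\sin\psi|^{-1/4}$, which is square integrable in $\varphi$.

Average over $\theta(y)\in J'$ and put $h=bu$. At a further cost of $O(\|E\|)$, replace $\Omega(y,b,\varphi)$ by $\Omega(y,0,\varphi)$ and the range $\varepsilon<\|h\|<b_0$ by $\varepsilon<|h|<b_0$. What remains is

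$$
\int_\Sigma j(y)\int_{\varepsilon<|h|<b_0}K(y+h,y)\,\Omega(y,0,\arg h)\,\frac{dh}{|h|^2}\,dy
$$

with a bounded Jacobian $j$.

Expand $K(x,y)=\sum_nf_n(x)f_n(y)$ using the coordinates of $\Phi$. On the $b_0$-neighborhood of $\Sigma$ we have $\sum\|f_n\|_2^2=\int K(x,x)\,dx<\infty$. Applying Theorem A.1 to each $f_n$ finishes the proof. ∎

Fix a free ultrafilter on the sequence $\varepsilon=1/n$, and take all limits in $\varepsilon$ along it. Then $\Lambda=\lim\Lambda_\varepsilon$ is a bounded linear functional on $\mathcal E_0$.

Let $\Theta_\varepsilon$ be signed measures on a fixed compact set of triples. We say that they have *profile* $E\in\mathcal E$ if the differences

$$
\Theta_\varepsilon-\mathbf 1_{b>\varepsilon}\,E\,ds\,d\tau\,\frac{db}b
$$

have bounded total variation, and their variation on $\{b>b_1\}$ tends to zero for each $b_1>0$.

Suppose in addition that $\Theta_\varepsilon(g)$ stays bounded for every continuous function $g=g(s)$. Then

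$$
E\in\mathcal E_0\qquad\text{and}\qquad\lim\Theta_\varepsilon(\kappa^\circ)=\Lambda(E).\tag{5}
$$

The first claim holds because $\Theta_\varepsilon(g)=\log(1/\varepsilon)\iint g(s)E(s,0,\tau)\,d\tau\,ds+O(1)$. The second holds because $\kappa^\circ$ is continuous and vanishes at $b=0$.

#### A.3.3 Two non-negative quantities

Let $w_0$ be a $C^\infty$ function with $0\le w_0\le1$, equal to $1$ on $(-\infty,C_1/2]$ and to $0$ on $[3C_1/4,\infty)$. Put

$$
\rho_\sigma(R,S,b)=\int_0^\infty C^\sigma w_0(C)\,\rho_*(R-C,S-C,b)\,dC,\qquad E^{\mathrm I}_\sigma=b^2(rs)^{p-1}\partial_R\partial_S\rho_\sigma .
$$

**Lemma A.6 (Energy across the planes).** *For $|\tau|<1$ we have $E^{\mathrm I}_\sigma=(1-\tau^2)^{\sigma-3/2}A_\sigma$, where $A_\sigma$ is smooth and is holomorphic for $\operatorname{Re}\sigma>-1$. There is a positive Radon measure $\nu$ on $(0,C_1)$ such that*

$$
\|\Psi(C)-\Psi(0)\|^2\le C\,\nu((0,C])\qquad(0<C<C_1),\tag{6}
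$$

$$
E^{\mathrm I}_\sigma\in\mathcal E_0\quad\text{and}\quad\int C^\sigma w_0\,d\nu=\Lambda(E^{\mathrm I}_\sigma)\qquad(\operatorname{Re}\sigma>7/8).\tag{7}
$$

*Proof. Step 1: The form of $E^{\mathrm I}_\sigma$.* Subtracting $C$ from $R$ and $S$ multiplies $\tau$ by

$$
q=\int_0^1\bigl(1-pC(s+\lambda b\tau)^{-p}\bigr)^{1/p-1}d\lambda .
$$

This is a $C^\infty$ function with $q=1$ at $C=0$ and $\partial_Cq>0$. Extend $Q_*$ smoothly, insert (3), and substitute $\xi=q^2-1$. This gives

$$
\rho_\sigma=\int_0^\infty\xi^\sigma(1-\tau^2-\tau^2\xi)_+^{-1/2}\,G_\sigma(\xi,s,b,\tau)\,d\xi ,
$$

where $G_\sigma$ is $C^\infty$, entire in $\sigma$, and zero for $\xi\ge1$.

For $|\tau|\le1/2$ the integral is smooth as it stands. For $|\tau|\ge1/4$ substitute $\xi=\lambda(1-\tau^2)/\tau^2$. Together, these show that $\rho_\sigma$ is $(1-\tau^2)^{\sigma+1/2}$ times a smooth function that is holomorphic for $\operatorname{Re}\sigma>-1$. In the coordinates $(s,b,\tau)$,

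$$
b\,\partial_R=r^{1-p}\partial_\tau,\qquad b\,\partial_S=s^{1-p}(b\,\partial_s-\partial_\tau).
$$

The first assertion follows. In particular $E^{\mathrm I}_\sigma$ is holomorphic with values in $\mathcal E$ for $\operatorname{Re}\sigma>7/8$.

*Step 2: Smooth weights.* Let $w\in C^3(\mathbb R)$ be supported in $[0,C_1]$. Put $R=C+N(x)$, $S=C+N(y)$ and $t=(R-S)/b$. The function $t=(N(y+bu)-N(y))/b$ is regular. Its gradient in $y$ is non-zero, because $N$ has a positive definite Hessian on the quadrant.

After a finite partition of unity in $(y,u)$, we can use $(S,t,y_*)$ in place of $(C,y)$, where $y_*$ is one coordinate of $y$. Each part of the measure $w(C)\chi(x)\chi(y)\,dC\,dm\,dm$ then becomes

$$
G\Bigl(S,\frac{R-S}b,y_*,b,\varphi\Bigr)\,dR\,dS\,dy_*\,db\,d\varphi .\tag{8}
$$

Here $G$ has compact support, and its $C^3$ norm in $(S,t,b)$ is $O(\|w\|_{C^3})$.

Let $\rho_w$ be the density of the image of the whole measure in $(R,S,b)$. By (8) it is a $C^3$ function of $(s,b,\tau)$, and it vanishes for $|\tau|>1$. So $E_w=b^2(rs)^{p-1}\partial_R\partial_S\rho_w$ satisfies $\|E_w\|\lesssim\|w\|_{C^3}$. Note that $\partial_R\partial_S\rho_w\,dR\,dS\,db=E_w\,ds\,d\tau\,db/b$.

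*Step 3: Difference quotients.* Now let $w\in C_c^\infty(0,C_1)$, and define

$$
\Theta_\varepsilon(f)=\varepsilon^{-2}\sum_{i,j\in\{0,1\}}(-1)^{i+j}\iiint f(R+i\varepsilon,S+j\varepsilon,b_{ij})\,w(C)\chi(x)\chi(y)\,dC\,dm\,dm .
$$

Here $b_{00}=b_{11}=b$ and $b_{01}=b_{10}=(b^p+\eta(C))^{1/p}$, with

$$
\eta(C)=p\bigl((C+\varepsilon)^{1/p}-C^{1/p}\bigr)^p .
$$

Then $\Theta_\varepsilon(g)=0$ for all $g=g(s)$, and

$$
\Theta_\varepsilon(\kappa^\circ)=\Theta_\varepsilon(\kappa)=\varepsilon^{-2}\int w(C)\,\|\Psi(C+\varepsilon)-\Psi(C)\|^2\,dC .\tag{9}
$$

We claim that $\Theta_\varepsilon$ has profile $E_w$. Let $L$ be a large constant. Pairs with $b\lesssim L\varepsilon$ have measure $O(\varepsilon^2)$, so they contribute bounded total variation.

On $b\ge L\varepsilon$, fix $(R,S,y_*,\varphi)$ in (8). The derivatives of $G$ and of $C$ with respect to $b$ are then $O(1/b)$. Near the support of $w$, both $\eta$ and $\eta'$ are $O(\varepsilon^p)$. Hence the map $b\mapsto b_{01}$ has the form $b(1+O((\varepsilon/b)^p))$, with derivative $1+O((\varepsilon/b)^p)$. Replacing $b_{01}$ and $b_{10}$ by $b$ thus changes the density of $\Theta_\varepsilon$ by $O(\varepsilon^{p-2}b^{-p})$.

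After this replacement the density is

$$
\varepsilon^{-2}\sum_{i,j}(-1)^{i+j}\rho_w(R-i\varepsilon,S-j\varepsilon,b)=\partial_R\partial_S\rho_w+O(\varepsilon b^{-3}).
$$

Both errors are supported where $|R-S|\lesssim b$. Their total variation on $\{b>b_1\}$, for $b_1\ge L\varepsilon$, is therefore

$$
O\Bigl(\int_{b_1}^\infty\bigl(\varepsilon^{p-2}b^{1-p}+\varepsilon b^{-2}\bigr)db\Bigr)=O\bigl((\varepsilon/b_1)^{p-2}+\varepsilon/b_1\bigr).
$$

Since $p>2$, the claim follows.

*Step 4: The measure $\nu$.* By (5) and (9), $w\mapsto\Lambda(E_w)$ is a positive functional on $C_c^\infty(0,C_1)$. So it is given by a Radon measure $\nu$. For $0<C'<C$ we have

$$
\Psi(C)-\Psi(C')=\lim\int_{C'}^C\varepsilon^{-1}\bigl(\Psi(c+\varepsilon)-\Psi(c)\bigr)dc .
$$

The Cauchy–Schwarz inequality and (9) bound its squared norm by $C\,\nu([C',C])$. Letting $C'\downarrow0$ gives (6).

For $\operatorname{Re}\sigma>3$, the function $C_+^\sigma w_0(C)$ is the $C^3$ limit of $C_+^\sigma w_0(C)(1-w_0(nC))$. Step 2 and Fatou's lemma show that $C^\sigma w_0$ is $\nu$-integrable, and (7) follows for these $\sigma$. Step 1, the identity theorem and Theorem A.2 extend (7) to $\operatorname{Re}\sigma>7/8$. ∎

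The second quantity is designed to match the singularity of the first. Put

$$
a=(rs)^{1-p}\frac{D_2}{D_1},\qquad D=2D_1D_2=(r-s)^2g_1(r,s),\qquad c(\sigma)=\frac{\pi(2\sigma-1)}{\sin\pi\sigma}.
$$

The functions $a$ and $g_1$ are $C^\infty$ and positive.

**Lemma A.7 (Angular energy).** *There are a continuous function $F\ge0$ on $(0,1]$, a constant $M$, and elements $E^{\mathrm{II}}_\sigma\in\mathcal E_0$ such that for $7/8<\operatorname{Re}\sigma<1$*

$$
\int_0^1F(z)z^{\sigma-1}dz=\Lambda(E^{\mathrm{II}}_\sigma)+\frac M\sigma,\qquad E^{\mathrm{II}}_\sigma=(1-\tau^2)^{\sigma-3/2}B_\sigma+(1-\tau^2)^{-1/2}\tilde B_\sigma .\tag{10}
$$

*The functions $\sigma B_\sigma$ and $\sigma\tilde B_\sigma$ are smooth and extend holomorphically to $|\operatorname{Re}\sigma|<1$. Near $\tau=\pm1$, the measure $(1-\tau^2)^{\sigma-3/2}B_\sigma\,ds\,d\tau\,db/b$ is the image of*

$$
c(\sigma)\,a\,D^{-\sigma}|\delta|^{2\sigma-2}\chi(x)\chi(y)\,dm\,dm .\tag{11}
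$$

*Proof. Step 1: Positivity.* The function $a$ is a kernel. Indeed, with $X=r^{1-p}$, $Y=s^{1-p}$ and $\vartheta=1/(p-1)\in(0,1)$, Löwner's representation [11] reads

$$
\frac{D_2}{D_1}=\frac{X^\vartheta-Y^\vartheta}{X-Y}=\frac{\sin\pi\vartheta}\pi\int_0^\infty\frac{\lambda^\vartheta\,d\lambda}{(X+\lambda)(Y+\lambda)} .
$$

Next, $\partial_r\partial_s\sqrt D$ is $-2\sqrt{g_1}$ times the Dirac measure on the diagonal, plus a bounded function. Take a measure of total mass zero, with distribution function $W$, on an interval of length $l$. Integrating by parts, the quadratic form of $\sqrt D$ is at most $(-2\min\sqrt{g_1}+O(l))\int W^2$. So $\sqrt D$ is conditionally negative definite on the radii of $U$, provided $U$ is small.

For $\eta>0$ put

$$
P(\eta,\delta)=\frac{\eta^2-\delta^2}{(\eta^2+\delta^2)^2}=\int_0^\infty ne^{-n\eta}\cos(n\delta)\,dn .
$$

It follows that $a\,P(\sqrt{zD}+\varepsilon,\delta)$ is a continuous kernel on $U$ for all $z,\varepsilon>0$. Let $\Theta^z_\varepsilon$ be the image of $a\,P(\sqrt{zD}+\varepsilon,\delta)\chi(x)\chi(y)\,dm\,dm$ in the space of triples. By the Schur product theorem, $\Theta^z_\varepsilon(\kappa)\ge0$.

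For $g=g(s)$, the angular integration gives $\int_0^\infty ne^{-n\eta}|\hat\chi_2(n)|^2dn=O(1)$. So $|\Theta^z_\varepsilon(g)|\lesssim\sup|g|$, uniformly in $z$ and $\varepsilon$. In particular $\Theta^z_\varepsilon(\kappa^\circ)\ge-M$ for a constant $M$.

*Step 2: The profile.* Put $k_z=a\,P(\sqrt{zD},\delta)$. By Lemma A.4,

$$
b^2k_z=a\,\frac{z\tau^2g_1-(1-\tau^2)g_2}{\bigl(z\tau^2g_1+(1-\tau^2)g_2\bigr)^2},\tag{12}
$$

which is regular for each $z>0$. Let $E^z$ be the density in $(s,b,\tau)$ of the image of $b^2k_zf_\chi\,dy\,db\,d\varphi$.

For fixed $z$, replacing $\sqrt{zD}+\varepsilon$ by $\sqrt{zD}$ changes $P$ by $O(\varepsilon b^{-3})$. On $\{b\le\varepsilon\}$ we use $|P(\sqrt{zD}+\varepsilon,\delta)|\le\varepsilon^{-2}$ instead. Hence $\Theta_\varepsilon^z$ has profile $E^z$. By (5), $E^z\in\mathcal E_0$ and $F(z):=\Lambda(E^z)+M\ge0$.

For $0<z\le1$ put $\omega=z\tau^2+1-\tau^2$ and $\lambda=z\tau^2/\omega\in[0,1]$. Then (12) is $\omega^{-1}$ times a regular function that depends smoothly on the parameter $\lambda\in[0,1]$. By Lemma A.4,

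$$
E^z=(1-\tau^2)^{-1/2}\omega^{-1}Q(s,b,\tau,\lambda)
$$

with $Q$ of class $C^\infty$. We have $\omega\ge\max\{z,1-\tau^2\}\ge z^{7/8}(1-\tau^2)^{1/8}$ and $|\partial_\tau\lambda|\lesssim1/\omega$. Therefore $\|E^z\|\lesssim z^{-7/8}$, and $E^z$ is continuous in $z$. The integral $E^{\mathrm{II}}_\sigma=\int_0^1E^zz^{\sigma-1}dz$ thus converges in $\mathcal E_0$ for $\operatorname{Re}\sigma>7/8$. This gives the first identity in (10).

*Step 3: The singular part.* Use a smooth partition of unity in $\tau$, subordinate to $\{|\tau|<1/2\}$ and $\{|\tau|>1/4\}$.

On the first set, $E^z$ is $C^\infty$ up to $z=0$. Its integral is smooth, and it is holomorphic for $\operatorname{Re}\sigma>-1$ apart from at most a simple pole at $0$.

On the second set write $\int_0^1=\int_0^\infty-\int_1^\infty$. There $zb^2k_z$ is $C^\infty$ in $1/z\in[0,1]$. So $\int_1^\infty$ contributes $(1-\tau^2)^{-1/2}$ times a smooth function that is holomorphic for $\operatorname{Re}\sigma<1$. Finally,

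$$
\int_0^\infty\frac{z-1}{(z+1)^2}z^{\sigma-1}dz=c(\sigma)\qquad\text{gives}\qquad\int_0^\infty k_zz^{\sigma-1}dz=c(\sigma)\,a\,D^{-\sigma}|\delta|^{2\sigma-2}.
$$

We have $b^2D^{-\sigma}|\delta|^{2\sigma-2}=(1-\tau^2)^{\sigma-1}(\tau^2g_1)^{-\sigma}g_2^{\sigma-1}$. By Lemma A.4, this part therefore contributes $(1-\tau^2)^{\sigma-3/2}B_\sigma$, where $B_\sigma/c(\sigma)$ is smooth and entire in $\sigma$. ∎

#### A.3.4 Cancellation and conclusion

Define the entire function

$$
\gamma(\sigma)=\frac{\sqrt\pi\,\sigma}{\Gamma(\sigma+\frac12)\,\Gamma(1-\sigma)} .
$$

It is positive on $(0,1)$.

**Lemma A.8 (Cancellation).** *The function $E_\sigma=E^{\mathrm I}_\sigma+\gamma(\sigma)E^{\mathrm{II}}_\sigma$ extends holomorphically, with values in $\mathcal E_0$, to the strip $-1/8<\operatorname{Re}\sigma<1$.*

*Proof.* Let $7/8<\sigma<1$, fix $r\ne s$, and let $\Delta\downarrow0$. We compare the leading terms of the two densities with respect to $dR\,dS\,db$. Put

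$$
V=Z\,(rs)^{1-p}\sqrt{2D_2}\;D_1^{-\sigma-1}.
$$

Subtracting $C$ from $R$ and $S$ changes $\Delta$ to $\Delta-CD_1+O(C^2)$. By (4) and the beta integral,

$$
\rho_\sigma=\Bigl(Z\sqrt{2D_2}\,D_1^{-\sigma-1}\frac{\sqrt\pi\,\Gamma(\sigma+1)}{\Gamma(\sigma+\frac32)}+o(1)\Bigr)\Delta^{\sigma+1/2}.
$$

By Step 1 of Lemma A.6, the factor in brackets is $C^\infty$ up to $\Delta=0$, so we may differentiate. Since $\partial_R\Delta\,\partial_S\Delta=-(rs)^{1-p}$, we obtain

$$
\partial_R\partial_S\rho_\sigma=\Bigl(-\frac{\sqrt\pi\,\Gamma(\sigma+1)}{\Gamma(\sigma-\frac12)}\,V+o(1)\Bigr)\Delta^{\sigma-3/2}.
$$

By (4), the image of (11) has density

$$
c(\sigma)\,a\,(2D_1D_2)^{-\sigma}(2D_2\Delta)^{\sigma-1}\bigl(Z+o(1)\bigr)\sqrt{2D_2/\Delta}=\Bigl(\frac{c(\sigma)}2V+o(1)\Bigr)\Delta^{\sigma-3/2}.
$$

The reflection formula gives $\gamma(\sigma)c(\sigma)/2=\sqrt\pi\,\Gamma(\sigma+1)/\Gamma(\sigma-\frac12)$, so the leading terms cancel.

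Hence $A_\sigma+\gamma(\sigma)B_\sigma$ vanishes at $\tau=\pm1$ for $b>0$, and by continuity also for $b=0$. By analytic continuation this holds for all $|\operatorname{Re}\sigma|<1$. Therefore

$$
E_\sigma=(1-\tau^2)^{\sigma-1/2}\tilde A_\sigma+(1-\tau^2)^{-1/2}\gamma(\sigma)\tilde B_\sigma ,
$$

where $\tilde A_\sigma$ and $\gamma(\sigma)\tilde B_\sigma$ are smooth, and are holomorphic for $|\operatorname{Re}\sigma|<1$. This expression is holomorphic with values in $\mathcal E$ for $-1/8<\operatorname{Re}\sigma<1$. It lies in $\mathcal E_0$ by the identity theorem. ∎

*Proof of Proposition A.3.* Put $\varpi(t)=1-(1+t)^{-1/2}\ge0$. Integration by parts and the beta integral give

$$
\int_0^\infty\varpi(C/z)\,z^{\sigma-1}dz=\frac{C^\sigma}{\gamma(\sigma)}\qquad(0<\operatorname{Re}\sigma<1).
$$

Together with (7) and (10), this shows that for $7/8<\operatorname{Re}\sigma<1$

$$
\frac{\Lambda(E_\sigma)}{\gamma(\sigma)}+\frac M\sigma=\int_0^\infty\Bigl(\int\varpi(C/z)\,w_0(C)\,d\nu(C)+F(z)\mathbf 1_{z\le1}\Bigr)z^{\sigma-1}dz .\tag{13}
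$$

The bracket is non-negative. The part $z>1$ of the integral converges and is holomorphic for $\operatorname{Re}\sigma<1$. The left side is holomorphic for $0<\operatorname{Re}\sigma<1$ by Lemma A.8. So by Theorem A.2 the integral converges, and (13) holds, for all $0<\sigma<1$.

Dropping $F$ and multiplying by $\gamma(\sigma)$ gives

$$
\int C^\sigma w_0\,d\nu\le\Lambda(E_\sigma)+M\,\frac{\gamma(\sigma)}\sigma\qquad(0<\sigma<1).
$$

By Lemma A.8 the right side stays bounded as $\sigma\downarrow0$. Hence $\nu$ is finite near $0$, and so $\nu((0,C])\to0$ as $C\downarrow0$. Now (6) gives $\|\Psi(C)-\Psi(0)\|^2=o(C)$. ∎
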